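\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tv}{\mathrm{TV}(\mathbf{U})}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tb}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\normF}[1]{\| #1 \|_{\mathrm{F}}}
\newcommand{\normV}[1]{\| #1 \|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prob}{\mu_{\mathrm{p}}}
\newcommand{\cp}{c_{\mathrm{p}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\evH}{\mathrm{H}}

\begin{document}

\title{A Short Proof of the Chen--Lerman Theorem on Multi-way
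Spectral Clustering for Hybrid Linear Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Theoretical Spectral Curvature Clustering (TSCC) algorithm of
Chen and Lerman groups points that lie near a union of affine
subspaces. Their main theorem says that, under a lower bound on the
degrees, TSCC is very likely to map the underlying clusters to tight
point clouds. This paper gives a short proof that quotes no
perturbation theorem and no concentration theorem. It consists of a
trace comparison, an entrywise identity, and an average over
permutations. It also yields a smaller constant and a smaller failure
probability. The original statement is conditioned on the degree
bound, whereas the original argument controls only a joint
probability. We show separately that the conditional statement is true
when the constant in the degree bound is at most $3/4$, and that it
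can fail when this constant is $1$.
\end{abstract}

\noindent Keywords: hybrid linear modeling, multi-way spectral
clustering, polar curvature, trace maximization, U-statistics

\section{Introduction}
In \textit{Hybrid Linear Modeling} (HLM) one observes points scattered
around several affine subspaces and has to decide which points belong
together. Chen and Lerman~\cite{CL} proposed the TSCC algorithm for
this task, building on Govindu~\cite{Govindu} and Ng et
al.~\cite{NJW}. Their main result~\cite[Theorem~5.1]{CL} bounds the
spread of the clusters in the spectral embedding by a multiple of a
parameter $\alpha$, which is small when the underlying distributions
are flat and well separated.

Multi-way spectral methods were later analyzed by Arias-Castro et
al.~\cite{ACL}, Ghoshdastidar and Dukkipati~\cite{GD}, Ahn et
al.~\cite{ALS}, and Alaluusua et al.~\cite{AAKL}. Those works concern
other algorithms or other models, and the only proof of the
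Chen--Lerman theorem known to us is the original one. It computes the
spectrum of an ideal normalized matrix $\tb{Z}$, bounds the distance
from $\tb{Z}$ to the observed matrix $\mb{Z}$, and then invokes a
perturbation theorem of Zwald and Blanchard~\cite{ZB} and McDiarmid's
inequality~\cite{McD}. Most of the labor lies in the bound on
$\mb{Z}-\tb{Z}$, which goes through a long chain of estimates for
rectangular factors of the two matrices and for inverse square roots
of the degrees. Newer perturbation theorems~\cite{VL,YWS} can replace
that of~\cite{ZB}, but they leave this part untouched.

Our main simplification replaces that chain by one entrywise identity
(equation~\eqref{eq:identity}). Separating the change in the weights
from the change in the degrees is a familiar device (see
e.g.,~\cite{RCY}). The point here is that $\tb{Z}$ links only points
of equal ideal degree, so that all we need to know about square roots
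is that $\sqrt{xy}$ lies between $x$ and $y$. The two quoted theorems
are replaced by a few lines each, using known ideas: the trace
comparison of Vu and Lei~\cite[Lemma~4.2 and Corollary~4.1]{VL}, which
rests on Fan's maximum principle~\cite{Fan}, and Hoeffding's average
over permutations~\cite[Section~5]{Hoeffding} (see
also~\cite{Janson}). From~\cite{CL} we keep the plan of comparing with
a perfect tensor, along with several elementary calculations, all of
which we redo.

One point of the original statement needs repair. It is printed as a
conditional probability, which its proof does not justify and which is
false in general. Theorem~\ref{thm:main} contains, for all values of
the parameters, the bound that the original argument does establish.
Propositions~\ref{prop:cond} and~\ref{prop:counter} then address the
conditional form. They have no counterpart in~\cite{CL} and are not
used in the proof of Theorem~\ref{thm:main}.

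Sections~\ref{sec:background} and~\ref{sec:tscc} describe the model
and the algorithm. Section~\ref{sec:general} states the deterministic
estimate, and Section~\ref{sec:prob} the probabilistic ones.
Section~\ref{sec:conclusion} lists two remaining questions. All proofs
are collected in the appendix, where
Subsections~\ref{prf:perfect}--\ref{prf:main} form the complete proof
of the main result.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $\mb{A}'$ for the transpose of $\mb{A}$,
$\ip{\mb{A}}{\mb{B}}=\trace(\mb{A}'\mb{B})$ for the Frobenius inner
product, and $\normF{\cdot}$ for the associated norm. The relation
$\mb{A}\preceq\mb{B}$ means that $\mb{B}-\mb{A}$ is positive
semidefinite. The identity matrix is $\mb{I}$ and the vector of ones
is $\mb{1}$. Numbered references to~\cite{CL} follow its arXiv
version.

\subsection{The Hybrid Linear Model}
Fix integers $0\le d<D$ and $K\ge2$, and Borel probability measures
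$\mu_1,\ldots,\mu_K$ on $\reals^D$ without atoms. (The regularity
assumed in~\cite{CL} excludes atoms, and we need nothing more of it.)
Partition $\{1,\ldots,N\}$ into consecutive sets
$\mathrm{I}_1,\ldots,\mathrm{I}_K$, the \emph{clusters}, of sizes
$N_1,\ldots,N_K$. The data points $\mb{x}_1,\ldots,\mb{x}_N$ are
independent, and $\mb{x}_i$ has law $\mu_k$ for $i\in\mathrm{I}_k$.
Their joint law is $\prob$. As in~\cite{CL}, we assume for some
$0<\varepsilon_1\le1$ that
\[
N_k\ge\max(\varepsilon_1N/K,\;2d+3),\qquad 1\le k\le K.
\]
With the abbreviations
\[
m:=d+2,\qquad \kappa:=2K/\varepsilon_1\ge4,
\]
this gives
\begin{equation}\label{eq:sizes}
N_k-d-1\ge N_k/2\ge N/\kappa\qquad\text{and}\qquad N_k-d-1\ge2 .
\end{equation}

\subsection{The Polar Tensor}
Let $\mb{z}_1,\ldots,\mb{z}_m$ be distinct points, and let $V$ be the
$(d+1)$-volume of their convex hull. Their \emph{polar curvature} is
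\[
\cp(\mb{z}_1,\ldots,\mb{z}_m):=\diam\{\mb{z}_1,\ldots,\mb{z}_m\}\cdot
\Bigg(\sum_{i=1}^m\bigg(\frac{(d+1)!\,V}
{\prod_{j\ne i}\normV{\mb{z}_j-\mb{z}_i}}\bigg)^2\Bigg)^{1/2}.
\]
An \emph{affinity tensor} is an array
$\mathcal{A}(i_1,\ldots,i_m)\in[0,1]$, $1\le i_1,\ldots,i_m\le N$.
Given $\sigma>0$, the \emph{polar tensor} equals
$e^{-\cp(\mb{x}_{i_1},\ldots,\mb{x}_{i_m})/\sigma}$ at distinct
indices and $0$ elsewhere.

\section{The TSCC Algorithm}\label{sec:tscc}
TSCC arranges an affinity tensor (by default the polar one) as the
$N\times N^{m-1}$ matrix $\mb{A}$ with entries
$A_{iJ}=\mathcal{A}(i,J)$, where $J$ runs over $(m-1)$-tuples of
indices. It then forms
\[
\mb{W}:=\mb{A}\mb{A}',\qquad \mb{D}:=\diag(\mb{W}\mb{1}),\qquad
\mb{Z}:=\mb{D}^{-1/2}\mb{W}\mb{D}^{-1/2},
\]
and a matrix $\mb{U}\in\reals^{N\times K}$ whose columns are
orthonormal eigenvectors for the $K$ largest eigenvalues of $\mb{Z}$.
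Finally, it runs $K$-means on the rows
$\mb{u}^{(1)},\ldots,\mb{u}^{(N)}$ of $\mb{U}$. The quality of the
embedding is measured in~\cite{CL} by the \emph{total variation}
\[
\tv:=\sum_{k=1}^K\sum_{i\in\mathrm{I}_k}
\normV{\mb{u}^{(i)}-\mb{c}^{(k)}}^2,\qquad
\mb{c}^{(k)}:=\frac1{N_k}\sum_{i\in\mathrm{I}_k}\mb{u}^{(i)} .
\]
Our upper bounds hold for any (measurable) way of breaking ties among
eigenvalues.

\section{Analysis with a General Affinity Tensor}\label{sec:general}

\subsection{The Perfect Tensor}
The \emph{perfect tensor} equals $1$ when its indices are distinct and
lie in one cluster, and $0$ elsewhere. It produces matrices
$\tb{A},\tb{W},\tb{D},\tb{Z}$. Let $\mb{P}$ be the orthogonal
projector, of rank $K$, that averages a vector over each cluster. We
need only the following rough information (see
Appendix~\ref{prf:perfect}).

\begin{lemma}\label{lem:perfect}
The perfect tensor has the following properties.
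\begin{enumerate}
\item[(a)] $\wt D_{ii}$ is constant on each cluster and is at least
$(N/\kappa)^m$.
\item[(b)] $\tb{Z}$ vanishes between different clusters, its entries
lie in $[0,\kappa/N]$, and its rows sum to $1$.
\item[(c)] $\tb{Z}\mb{P}=\mb{P}$ and $\tb{Z}\preceq(\mb{I}+\mb{P})/2$.
\end{enumerate}
\end{lemma}

\subsection{The Perturbation Result}
Fix $\varepsilon_2>0$. The degree condition of~\cite{CL} reads as
follows.

\begin{assumption}\label{assmp}
$D_{ii}\ge\varepsilon_2\wt D_{ii}$ for all $1\le i\le N$.
\end{assumption}

\begin{theorem}\label{thm:pert}
Every affinity tensor that obeys Assumption~\ref{assmp} satisfies
\[
\tv\le C\,N^{-m}\normF{\mb{A}-\tb{A}}^2,\qquad\text{where }
C:=128\,\varepsilon_2^{-2}\kappa^{2m+1}.
\]
\end{theorem}

The proof is in Appendix~\ref{prf:pert}. The corresponding
result~\cite[Theorem~4.5]{CL} requires a small perturbation, and its
constant is
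\[
C_1:=\frac{32}{9}\Big(16\,\varepsilon_2^{-1}\kappa^{2m+1}
+8\sqrt{2K}\,\varepsilon_2^{-1/2}\kappa^{m+1/2}\Big)^2 .
\]
Dropping the second summand and using $\kappa\ge4$ and $m\ge2$, we see
that
\begin{equation}\label{eq:C1}
C_1\ge7\kappa^{2m+1}C\ge3500\,m\,C .
\end{equation}

\section{Probabilistic Analysis}\label{sec:prob}

\subsection{Basic Setting and a Tail Bound}
From now on TSCC is applied with the polar tensor, and $\evH$ denotes
the event that Assumption~\ref{assmp} holds. The parameter of Chen and
Lerman is
\[
\alpha:=\frac1{\sigma^2}\sum_{k=1}^K\int\cp^2\di\mu_k^m
\;+\max_{\substack{k_1,\ldots,k_m\\ \text{not all equal}}}
\int e^{-2\cp/\sigma}\di(\mu_{k_1}\times\cdots\times\mu_{k_m}).
\]
Its second term is their incidence constant
$C_{\mathrm{in}}(\mu_1,\ldots,\mu_K;\sigma/2)$. We use the following
form of Hoeffding's argument (see Appendix~\ref{prf:tail}).

\begin{lemma}\label{lem:tail}
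Let $Y_1,\ldots,Y_M$ be independent and let $1\le r\le M$. For each
$r$-tuple $T$ of distinct indices, let $h_T\in[0,1]$ be a function of
$(Y_i)_{i\in T}$ with $\Ex h_T\le a$. Then, for every $t\ge0$, the
average $\bar h$ of all the $h_T$ exceeds $2a+t$ with probability at
most $e^{-Mt/(2r)}$.
\end{lemma}

\subsection{The Main Result}
The following theorem is proved in Appendix~\ref{prf:main}.

\begin{theorem}\label{thm:main}
For all $\sigma>0$, $\varepsilon_2>0$ and $t\ge0$,
\begin{equation}\label{eq:main}
\prob\big(\evH\text{ holds and }\tv>C(2\alpha+t)\big)\le e^{-Nt/(2m)} .
\end{equation}
In particular,
\begin{equation}\label{eq:mainC1}
\prob\big(\evH\text{ holds and }\tv>2\alpha C_1\big)\le e^{-3000N\alpha}.
\end{equation}
\end{theorem}

For comparison, \cite[Theorem~5.1]{CL} asserts that if
$\alpha<1/(16C_1)$, then
\begin{equation}\label{eq:printed}
\prob\big(\tv\le2\alpha C_1\mid\evH\big)\ge1-e^{-2N\alpha^2/m^2}.
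\end{equation}
The last display of its proof~\cite[Appendix~A.9]{CL} drops the
conditioning on $\evH$, as though $\evH$ were independent of
$\normF{\mb{A}-\tb{A}}$. What that proof establishes is
inequality~\eqref{eq:mainC1} with $e^{-2N\alpha^2/m^2}$ on the right
hand side.

Theorem~\ref{thm:main} is stronger than this, because $\alpha<1$ in
every nontrivial case. Indeed, $D_{ii}\le N^m$, so $\evH$ is empty
unless $\varepsilon_2\le\kappa^m$, and then $C_1>1$. Dividing
\eqref{eq:mainC1} by $\prob(\evH)$ also gives \eqref{eq:printed}
itself whenever $\prob(\evH)\ge e^{-2999N\alpha}$. This includes the
case where Assumption~\ref{assmp} is a standing hypothesis that holds
almost surely.

\subsection{On Conditioning on Assumption~\ref{assmp}}
For $\varepsilon_2\le3/4$ the required lower bound on $\prob(\evH)$ is
automatic (see Appendix~\ref{prf:cond}).

\begin{proposition}\label{prop:cond}
If $\varepsilon_2\le3/4$ and $\alpha<1/(16C_1)$, then
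$\prob(\evH)\ge e^{-2880N\alpha}$. Consequently
\[
\prob\big(\tv\le2\alpha C_1\mid\evH\big)\ge1-e^{-120N\alpha},
\]
and \eqref{eq:printed} holds.
\end{proposition}

Some restriction on $\varepsilon_2$ is unavoidable, since conditioning
on large degrees can force the clusters to merge (see
Appendix~\ref{prf:counter}).

\begin{proposition}\label{prop:counter}
Suppose that ties among eigenvalues are broken without regard to the
numbering of the points. For $d=0$, $K=2$ and
$\varepsilon_1=\varepsilon_2=1$, there is a model with bounded,
compactly supported densities in which $\alpha<1/(16C_1)$ and
$\prob(\evH)>0$, but \eqref{eq:printed} fails.
\end{proposition}

\section{Conclusion and Future Work}\label{sec:conclusion}
The guarantee for TSCC follows from elementary inequalities once the
normalized matrices are compared entry by entry. This route lowers the
power of $\kappa$ in the constant from $4d+10$ to $2d+5$, and makes
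the exponent of the failure probability linear in $\alpha$. We leave
two questions open.

\vskip .3cm \noindent {\bf The range of the conditional statement:}
We have not located the value of $\varepsilon_2$ between $3/4$ and $1$
at which \eqref{eq:printed} first fails.

\vskip .3cm \noindent {\bf The size of the constant:} We do not know
the best dependence on $\kappa$ and $\varepsilon_2$ in
Theorem~\ref{thm:pert}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:perfect}}\label{prf:perfect}
For $i\in\mathrm{I}_k$, row $i$ of $\tb{A}$ contains
$p_k:=(N_k-1)\cdots(N_k-d-1)$ ones, and each of them lies in a column
with $N_k-d-1$ ones. Hence $\wt D_{ii}=(N_k-d-1)p_k$, and (a) follows
from~\eqref{eq:sizes}. The entry $\wt W_{ij}$ counts the ones shared
by rows $i$ and $j$, so it is at most $p_k$ and vanishes for
$j\notin\mathrm{I}_k$. Thus
\[
\wt Z_{ij}=\wt W_{ij}/\wt D_{ii}\le1/(N_k-d-1)\le\min(\kappa/N,\,1/2),
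\]
which gives (b). By symmetry, each diagonal block of $\tb{Z}$ has the
form $a\mb{I}+b\mb{1}\mb{1}'$, where $a\le a+b\le1/2$. It fixes
$\mb{1}$ and multiplies $\mb{1}^\perp$ by $a$, which gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:pert}}\label{prf:pert}
We first compare traces. Let $\mb{Q}:=\mb{U}\mb{U}'$. Both $\mb{P}$
and $\mb{Q}$ are orthogonal projectors of rank $K$, so
\begin{equation}\label{eq:tv}
\tv=\normF{(\mb{I}-\mb{P})\mb{U}}^2=K-\ip{\mb{P}}{\mb{Q}}
=\tfrac12\normF{\mb{P}-\mb{Q}}^2 .
\end{equation}
Lemma~\ref{lem:perfect}(c) gives $\ip{\tb{Z}}{\mb{P}}=K$ and
$\ip{\tb{Z}}{\mb{Q}}\le K-\frac12\tv$. On the other hand,
$\ip{\mb{Z}}{\mb{P}}\le\ip{\mb{Z}}{\mb{Q}}$. Indeed, in an orthonormal
eigenbasis $(\mb{u}_j)$ of $\mb{Z}$ we have
$\ip{\mb{Z}}{\mb{P}}=\sum_j\lambda_j\normV{\mb{P}\mb{u}_j}^2$, with
weights in $[0,1]$ that add up to $K$, while $\ip{\mb{Z}}{\mb{Q}}$ is
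the sum of the $K$ largest $\lambda_j$. Therefore
\[
\tfrac12\tv\le\ip{\tb{Z}-\mb{Z}}{\mb{P}-\mb{Q}}
\le\normF{\mb{Z}-\tb{Z}}\sqrt{2\,\tv},
\]
that is,
\begin{equation}\label{eq:trace}
\tv\le8\,\normF{\mb{Z}-\tb{Z}}^2 .
\end{equation}

We now compare entries. Let $\mb{B}:=\mb{W}-\tb{W}$, whose row sums
are $b_i=D_{ii}-\wt D_{ii}$. Since $\wt W_{ij}=\wt D_{ii}\wt Z_{ij}$,
\begin{equation}\label{eq:identity}
Z_{ij}-\wt Z_{ij}=\frac{B_{ij}+R_{ij}}{\sqrt{D_{ii}D_{jj}}},
\qquad R_{ij}:=\wt Z_{ij}\Big(\wt D_{ii}-\sqrt{D_{ii}D_{jj}}\Big).
\end{equation}
If $\wt Z_{ij}\ne0$, then $\wt D_{ii}=\wt D_{jj}$. As
$\sqrt{D_{ii}D_{jj}}$ lies between $D_{ii}$ and $D_{jj}$, it follows
that $|R_{ij}|\le\wt Z_{ij}\max(|b_i|,|b_j|)$.
Lemma~\ref{lem:perfect}(b) and the Cauchy--Schwarz inequality yield
\[
\normF{\mb{R}}^2\le\frac\kappa N\sum_{i,j}\wt Z_{ij}(b_i^2+b_j^2)
=\frac{2\kappa}N\sum_ib_i^2\le2\kappa\normF{\mb{B}}^2 .
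\]
With $\mb{E}:=\mb{A}-\tb{A}$ we have
$\mb{B}=\mb{A}\mb{E}'+\mb{E}\tb{A}'$. Each of $\mb{A},\tb{A}$ has
$N^m$ entries in $[0,1]$, so
$\normF{\mb{B}}\le2N^{m/2}\normF{\mb{E}}$. By Assumption~\ref{assmp}
and Lemma~\ref{lem:perfect}(a), the denominator
in~\eqref{eq:identity} is at least $\varepsilon_2(N/\kappa)^m$. Using
$1+\sqrt{2\kappa}\le2\sqrt\kappa$, we obtain
\[
\normF{\mb{Z}-\tb{Z}}\le
\frac{2\sqrt\kappa\,\normF{\mb{B}}}{\varepsilon_2(N/\kappa)^m}
\le4\,\varepsilon_2^{-1}\kappa^{m+1/2}N^{-m/2}\normF{\mb{E}},
\]
and \eqref{eq:trace} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}\label{prf:tail}
Let $n:=\lfloor M/r\rfloor\ge M/(2r)$. Given a permutation $\pi$ of
$\{1,\ldots,M\}$, cut its first $nr$ values into $n$ consecutive
$r$-tuples $T$, and let $S_\pi$ be the sum of the corresponding $h_T$.
These $n$ summands are independent, and $n\bar h$ is the average of
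$S_\pi$ over all $\pi$. By convexity and the inequality $e^x\le1+2x$
on $[0,1]$,
\[
\Ex\,e^{n\bar h}\le\max_\pi\Ex\,e^{S_\pi}\le(1+2a)^n\le e^{2an}.
\]
By Markov's inequality, $\bar h>2a+t$ has probability at most
$e^{-nt}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}
For an $m$-tuple $T$ of distinct indices, let $h_T$ be the squared
difference of the polar and perfect tensors at $T$. If $T$ lies in one
cluster, then $h_T=(1-e^{-\cp/\sigma})^2\le\cp^2/\sigma^2$. Otherwise
$h_T=e^{-2\cp/\sigma}$. In both cases $\Ex h_T\le\alpha$. The two
tensors vanish at all other tuples, so Theorem~\ref{thm:pert} gives
$\tv\le C\bar h$ on $\evH$. Now \eqref{eq:main} follows from
Lemma~\ref{lem:tail}. For \eqref{eq:mainC1}, take $t=6000\,m\alpha$
and use~\eqref{eq:C1}. \qed

\subsection{Proof of Proposition~\ref{prop:cond}}\label{prf:cond}
For $i\in\mathrm{I}_k$, let $s_i$ be the average of $1-A_{iJ}$ over
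the $p_k$ columns $J$ with $\wt A_{iJ}=1$. We claim that $\evH$ holds
if $s_i\le1/12$ for all $i$. To see this, sum the inequality
$A_{iJ}A_{jJ}\ge1-(1-A_{iJ})-(1-A_{jJ})$ over the $\wt D_{ii}$ pairs
$(j,J)$ with $\wt A_{iJ}=\wt A_{jJ}=1$. Since
$N_kp_k\le2\wt D_{ii}$, we get
\[
D_{ii}\ge\wt D_{ii}(1-s_i)-p_k\sum_{j\in\mathrm{I}_k}s_j
\ge\Big(1-\frac1{12}-\frac2{12}\Big)\wt D_{ii}=\frac34\wt D_{ii}.
\]

By convexity and Appendix~\ref{prf:main}, $\Ex s_i^2\le\alpha$. We
also use $1-x\ge e^{-2x}$ on $[0,1/2]$. If $N\alpha\le1/288$, then
Markov's inequality and a union bound give
$\prob(\evH)\ge1-144N\alpha\ge e^{-288N\alpha}$.

Suppose next that $N\alpha>1/288$. By~\eqref{eq:C1},
\begin{equation}\label{eq:small}
1/\alpha>16C_1\ge10^4\kappa^{4m+2}\ge10^8(\kappa m)^2 .
\end{equation}
The variables $g_i:=\Ex(s_i\mid\mb{x}_i)$ are independent and satisfy
$\Ex g_i^2\le\alpha$. Hence all of them are at most $1/36$ with
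probability at least $(1-1296\alpha)^N\ge e^{-2592N\alpha}$. Given
$\mb{x}_i$, every term of the average $s_i$ has mean $g_i$. We apply
Lemma~\ref{lem:tail} conditionally on $\mb{x}_i$, with $M=N_k-1$,
$r=m-1$ and $a=t=1/36$. As $M/r\ge N_k/m\ge2N/(\kappa m)$, it gives
\[
\prob(g_i\le1/36,\ s_i>1/12)\le e^{-2y},\qquad y:=N/(72\kappa m).
\]
By~\eqref{eq:small} we have $y\ge2592N\alpha$ and
$Ne^{-y}\le2N/y^2\le576(72\kappa m)^2\alpha\le1/2$. Therefore
\[
\prob(\evH)\ge e^{-2592N\alpha}-Ne^{-2y}
\ge\tfrac12e^{-2592N\alpha}\ge e^{-2880N\alpha}.
\]
In both cases, the conditional bound follows on dividing
\eqref{eq:mainC1} by $\prob(\evH)$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{prf:counter}
For $d=0$ we have
$\cp(\mb{z}_1,\mb{z}_2)=\sqrt2\,\normV{\mb{z}_1-\mb{z}_2}$. Take
$\sigma=\sqrt2$ and $N_1=N_2=n\ge3$. Then
$A_{ij}=e^{-\normV{\mb{x}_i-\mb{x}_j}}$ for $i\ne j$,
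$D_{ii}=\sum_{j,l}A_{il}A_{jl}$, and $\wt D_{ii}=(n-1)^2$.

Let $\mathrm{B}_0,\mathrm{B}_1,\mathrm{B}_2\subset\reals^D$, $D\ge3$,
be the balls of radius $1/L$ centered at $\mb{0},L\mb{e},-L\mb{e}$,
where $\mb{e}$ is a unit vector. Let $\nu_k$ be the uniform law on
$\mathrm{B}_k$, and set
\[
\mu_k:=(1-L^{-3})\nu_k+L^{-3}\nu_0,\qquad k=1,2 .
\]
These measures have distinct means, and they are regular and
$0$-separated in the sense of~\cite{CL}. For $L\ge2$ and every $D$,
\[
L^{-6}e^{-4/L}\le\alpha\le
8L^{-2}+4L^{-3}(L+2/L)^2+L^{-6}+e^{-2(L-2/L)} .
\]
We fix $L$ so large that $\alpha<1/(16C_1)$, $4e^{-4/L}\ge1$ and
$e^{-1/L}+9e^{2/L-L}<1$. We then fix $n$ so large that the right hand
side of~\eqref{eq:printed} is at least $0.9$ for every $D$.

Let $\mathrm{F}$ be the event that all the points fall in
$\mathrm{B}_0$. It has probability $L^{-3N}$, and it implies $\evH$,
because on $\mathrm{F}$ we have
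$D_{ii}\ge e^{-4/L}(2n-1)^2\ge(n-1)^2$. Conversely, suppose that some
$\mb{x}_i$ lies in $\mathrm{B}_k$ with $k\ne0$, and that all pairwise
distances are at least $1/(2L)$. This ball contains at most $n$
points. Separating the terms with $\mb{x}_j,\mb{x}_l\in\mathrm{B}_k$
from the rest and using $N^2\le9(n-1)^2$, we find that
\[
D_{ii}\le(n-1)^2e^{-1/L}+N^2e^{2/L-L}<(n-1)^2,
\]
so $\evH$ fails. Two given points are within distance $1/(2L)$ with
probability at most $2^{-D}$. Hence
$\prob(\mathrm{F}^c\mid\evH)\le N^22^{-D}L^{3N}$, and we fix $D$ so
that this is at most $0.1$.

Given $\mathrm{F}$, the points are independent and identically
distributed. The conditional mean of $\mb{Q}=\mb{U}\mb{U}'$ therefore
has all diagonal entries equal to $2/N$ and a common off-diagonal
entry. The latter is at most $1/N$, since $\mb{1}'\mb{Q}\mb{1}\le N$.
Thus $\Ex(\ip{\mb{P}}{\mb{Q}}\mid\mathrm{F})\le1+2/N\le4/3$.
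By~\eqref{eq:tv}, the inequality $\tv\le2\alpha C_1<1/8$ forces the
nonnegative variable $\ip{\mb{P}}{\mb{Q}}$ to exceed $15/8$. Markov's
inequality now gives
\[
\prob\big(\tv\le2\alpha C_1\mid\evH\big)
\le\frac43\cdot\frac8{15}+0.1<0.9,
\]
so \eqref{eq:printed} fails. \qed

\end{document}
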